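\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathcal I}
\newcommand{\cG}{\mathcal G_{\Delta,\Delta}^{\sigma}}
\newcommand{\BIS}{\#\mathrm{BIS}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\title{The Hard-Core Model on Bipartite Spectral Expanders:\\ $\BIS$-Hardness and a Sharp Threshold for the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a spectral gap is needed to approximate the hard-core partition function on $\Delta$-regular bipartite graphs. Let $\lambda$ be the fugacity, let $\sigma$ bound the second singular value of the biadjacency matrix, and suppose that $\kappa=\Delta\log(1+\lambda)$ exceeds a large constant. We show that the problem passes from $\BIS$-hard to having an FPRAS at
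\[
\Delta-\sigma=\frac{\log\kappa+\log\log\kappa+1+o(1)}{2\log(1+\lambda)}+O(1),
\]
where $o(1)\to0$ as $\kappa\to\infty$ and the last term is bounded by an absolute constant. In particular, for an absolute constant $\gamma>0$ and every large $\Delta$, the problem is $\BIS$-hard with $\sigma=(1-\gamma)\Delta$ at a fugacity of order $1/\Delta$. So the all-fugacity algorithm of Narang and Perkins does not extend to every constant normalized spectral gap, unless $\BIS$ has an FPRAS.

The lower bound uses a tree of complete bipartite graphs that amplifies rare fluctuations, until a vertex on the minority side of an expander is almost never blocked. The matching algorithm rests on a short change-of-measure argument that takes the place of graph containers.
\end{abstract}

\section{Introduction}

Write $\I(G)$ for the family of independent sets of a graph $G$. The hard-core measure at fugacity $\lambda>0$ and its partition function are
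\[
\mu_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},\qquad Z_G(\lambda)=\sum_{I\in\I(G)}\lambda^{|I|}.
\]
An \emph{FPRAS} estimates $Z_G(\lambda)$ to relative error $\varepsilon$ with success probability $3/4$. An \emph{efficient sampler} draws from $\mu_{G,\lambda}$ up to total variation error $\varepsilon$. Both must take time polynomial in $|V(G)|$ and $1/\varepsilon$. The degree $\Delta\geq3$ and the fugacity are fixed throughout, and $\lambda$ is rational.

At maximum degree $\Delta$, both tasks are tractable below $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\sim\e/\Delta$ \cite{Wei06}. Above $\lambda_c(\Delta)$, approximating $Z_G(\lambda)$ on bipartite graphs is \emph{$\BIS$-hard} \cite{CGG16}. This means that an FPRAS for it would give one for counting the independent sets of an arbitrary bipartite graph \cite{DGGJ04}. The hardness persists on regular bipartite graphs; see \cite{Nar26a} and \cite[Section 1.2]{Nar26b}.

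Expansion gives a way around this barrier, as Jenssen, Keevash, and Perkins \cite{JKP20} showed at large fugacity. Container methods later gave deterministic algorithms on regular bipartite graphs at $\lambda=1$ under vertex expansion $1+\Omega(\log^2\Delta/\Delta)$ \cite{JPP23}, and at $\lambda=\widetilde\Omega(\Delta^{-1/2})$ under constant vertex expansion \cite{JMP26}. There are also algorithms beyond $\lambda_c(\Delta)$ for random regular bipartite graphs \cite{KOT26,GS26} and, at large fugacity, for regular bipartite graphs that have high girth or are vertex-transitive with low threshold rank \cite{Nar26b}.

Narang and Perkins \cite{NP26} work with a spectral hypothesis, which can be checked in polynomial time. Following them, let $\cG$ consist of the simple $\Delta$-regular bipartite graphs whose biadjacency matrix $M_G$ has second singular value at most $\sigma$. On this class they give an FPRAS for $\lambda\leq(1-\xi)/\sigma$, for any fixed $\xi>0$, and a deterministic approximation scheme when
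\begin{equation}\label{eq:NP}
\log(1+\lambda)\geq C\frac{\sigma^2}{\Delta^2-\sigma^2}\log(\e\Delta).
\end{equation}
For large $\Delta$ the two ranges cover every fugacity if $\sigma\leq c(\Delta^2/\log(\e\Delta))^{1/3}$. They prove no lower bound. One might therefore hope that, for each fixed $\gamma>0$ and large $\Delta$, the bound $\sigma\leq(1-\gamma)\Delta$ suffices at all fugacities.

Our main result shows that this hope fails unless $\BIS$ has an FPRAS, and it locates the point of failure.

\begin{theorem}\label{thm:main}
For every $\xi\in(0,1)$ there is $C_0$ such that the following holds for every rational $C\geq C_0$ and every $\Delta\geq\Delta_0(C,\xi)$. Let $\lambda=C/\Delta$ and $\sigma=(1-\gamma)\Delta$, where $0<\gamma\leq1$.
\begin{enumerate}[(a)]
\item If $2C\gamma\leq\log(\e C\log C)-\xi$, then approximating $Z_G(\lambda)$ on $\cG$ is $\BIS$-hard.
\item If $2C\gamma\geq\log(\e C\log C)+\xi$, then there are an FPRAS and an efficient sampler on $\cG$.
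\end{enumerate}
\end{theorem}

We deduce this from two theorems that allow a wider range of fugacities. Put
\[
\kappa:=\Delta\log(1+\lambda),\qquad \tau_*:=\log(\e\kappa\log\kappa).
\]

\begin{theorem}\label{thm:hard}
For every $\xi\in(0,1)$ there is $\kappa_0$ such that, if $\kappa\geq\kappa_0$ and
\begin{equation}\label{eq:hard}
0<\Delta-\sigma\leq\frac{\tau_*-\xi}{2\log(1+\lambda)}-40,
\end{equation}
then approximating $Z_G(\lambda)$ on $\cG$ is $\BIS$-hard.
\end{theorem}

\begin{theorem}\label{thm:easy}
For every $\xi\in(0,1)$ there is $\kappa_0$ such that, if $\kappa\geq\kappa_0$ and
\begin{equation}\label{eq:easy}
\Delta-\sigma\geq\frac{\tau_*+\xi}{2\log(1+\lambda)},
\end{equation}
then there are an FPRAS for $Z_G(\lambda)$ and an efficient sampler for $\mu_{G,\lambda}$ on $\cG$.
\end{theorem}

For $\sigma\geq\Delta/2$, condition \eqref{eq:NP} requires $(\Delta-\sigma)\log(1+\lambda)$ to be at least of order $\Delta\log\Delta$. The two theorems show that this requirement can be lowered to $\tau_*/2$ and, up to the stated errors, no further. At $\lambda=1$, for example, the threshold gap for counting independent sets is
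\[
\Delta-\sigma=\tfrac12\log_2(\Delta\log\Delta)+O(1).
\]

The linear order of $\sigma$ in Theorem~\ref{thm:main}(a) cannot be reduced. If $\sigma=c\Delta$ with $c$ small and $\Delta$ large, then \cite{NP26} covers $\lambda\leq1/(2\sigma)$, and every larger $\lambda$ satisfies the hypotheses of Theorem~\ref{thm:easy}.

We do not locate the threshold for $\kappa<\kappa_0$, so the largest ratio $\sigma/\Delta$ that permits an all-fugacity algorithm remains open. The range \eqref{eq:hard} is empty once $\lambda$ exceeds a small power of $\Delta$. Also, our algorithm is randomized, whereas the one under \eqref{eq:NP} is deterministic.

\subsection{Amplifying Defects and the Lower Bound}

At the fugacities considered here, a typical independent set of a good expander lies mostly on one side, say the right side $R$. A left vertex is then unblocked with probability about $\e^{-\kappa}$. Hence simply joining a hard instance to an expander suppresses the left side of the instance. We need a gadget that shields left vertices without closing the spectral gap.

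Consider a copy of $K_{\Delta-b,\Delta}$ with its larger side in $R$. Its norm is about $\Delta-b/2$. Its right side is empty with probability about $\e^{-T}$, where $T=b\log(1+\lambda)$, and a left vertex attached to this side is then unblocked. Now use the $b$ spare edges at each right vertex to attach such left vertices from other copies, and repeat. For small $\lambda$ and $\omega$, one step changes the probability $\omega$ of being unblocked roughly by
\[
\omega\longmapsto\exp(-T+\kappa T\omega).
\]
This map has no fixed point when $\e\kappa T\e^{-T}>1$, which is the source of the value $\tau_*$. In that case a tree of bounded depth has a root that is almost never blocked. We attach these trees to a hard instance and complete the result to a regular expander using one copy of Sly's gadget \cite{Sly10}.

\subsection{Randomized Exploration and the Matching Algorithm}

The main task for the algorithm is to bound the total weight of connected defects. Sapozhenko's container method \cite{Sap87,JPP23,JMP26} does so by enumerating approximations to a defect. We instead generate a defect by a random exploration, which accepts a vertex with probability exponentially small in its number of new neighbors. The estimate behind Tanner's inequality shows that each defect is generated with probability much larger than its weight, and these probabilities sum to at most one. A variant of the argument shows that there are two dominant phases. This step is obtained in \cite{NP26} from a theorem of Hadas and Peled \cite{HP26}.

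A percolation argument in the spirit of van den Berg and Steif \cite{BS94} then shows that two samples from one phase disagree only on small components. To turn this into an algorithm we follow Galanis and \v Stefankovi\v c \cite{GS26}, who combine canonical paths \cite{JS89} with weak Poincar\'e inequalities and annealing \cite{HMRW25}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation and states the results that we quote. Sections~\ref{sec:hard} and~\ref{sec:easy} prove Theorems~\ref{thm:hard} and~\ref{thm:easy}, and are independent of each other. Theorem~\ref{thm:main} is deduced in Subsection~\ref{sec:final}.

\section{Preliminaries}\label{sec:prelim}

Bipartite graphs have a left side $L$ and a right side $R$, and $N(A)$ is the neighborhood of $A$. We write
\[
\ell:=\log(1+\lambda),\qquad p:=\frac{\lambda}{1+\lambda},\qquad \Lambda:=\log\kappa,
\]
so that $\kappa=\Delta\ell$ and $\ell\e^{-\ell}\leq p\leq\ell$. We fix $\xi$ and always take $\kappa$ large in terms of $\xi$. The symbol $o(1)$ refers to $\kappa\to\infty$ and is uniform in $\Delta$ and $\lambda$. From now on, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\Delta,\lambda,\xi$.

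\subsection{Spectral graph theory}

Let $G\in\cG$ have $n$ vertices on each side. For $W\subseteq R$ and $u\in L$, set $x_u(W):=|N(u)\cap W|/\Delta$. We use the quadratic estimate that underlies Tanner's inequality \cite{Tan84}.

\begin{lemma}\label{lem:tanner}
Let $\tau:=\kappa(1-\sigma^2/\Delta^2)$ and $x_u=x_u(W)$. Then
\[
\sum_{u\in L}x_u=|W|,\qquad \ell\sum_{u\in L}x_u(1-x_u)\geq\tau\frac{|W|}{\Delta}\Bigl(1-\frac{|W|}{n}\Bigr).
\]
\end{lemma}

\begin{proof}
The identity counts the edges at $W$. Splitting $\one_W$ into a constant vector and a vector of sum zero gives
$\Delta^2\sum_ux_u^2=\|M_G\one_W\|_2^2\leq\Delta^2|W|^2/n+\sigma^2|W|(1-|W|/n)$.
Divide by $\Delta^2$ and subtract from the identity.
\end{proof}

\subsection{Hardness and the phase gadget}

\begin{theorem}[{\cite[Corollary 3]{CGG16}}]\label{thm:cai}
For $d\geq3$ and rational $z>\lambda_c(d)$, approximating $Z_H(z)$ on bipartite graphs $H$ of maximum degree at most $d$ is $\BIS$-hard.
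\end{theorem}

It is classical that the equations
\begin{equation}\label{eq:tree}
\frac{q^+}{1-q^+}=\lambda(1-q^-)^{\Delta-1},\qquad \frac{q^-}{1-q^-}=\lambda(1-q^+)^{\Delta-1}
\end{equation}
have a solution with $0<q^-<q^+<1$ exactly when $\lambda>\lambda_c(\Delta)$, and that it is then unique.

Sly's gadget $\mathsf S_m$ has parameters $t$ and $h$, with $h\geq2$ even. Put $r=t(\Delta-1)^h$. Take $\Delta-1$ independent uniform perfect matchings between two sets of size $m+r$. Add a uniform perfect matching between the first $m$ vertices of each set, and condition on the graph being simple, an event of probability $\Omega(1)$. On each side, make the remaining $r$ vertices the leaves of $t$ disjoint $(\Delta-1)$-ary trees of depth $h$, whose other vertices are new. The roots are called \emph{terminals}. There are $t$ on each side, they have degree $\Delta-1$, and all other vertices have degree $\Delta$.

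\begin{theorem}[{\cite{Sly10,GSV16}; see \cite[Section 7]{CGG16}}]\label{thm:sly}
Let $\lambda>\lambda_c(\Delta)$. There are $\vartheta>0$ and explicit choices of $t$ and $h$ for all large $m$, with $m^\vartheta\leq t\leq r\leq m$, such that the following holds with probability tending to one as $m\to\infty$. The independent sets of $\mathsf S_m$ split into an $R$-phase and an $L$-phase, and under $\mu_{\mathsf S_m,\lambda}$:
\begin{enumerate}[(i)]
\item The probabilities $\pi_R,\pi_L$ of the phases are at least $m^{-1/\vartheta}$.
\item Given the $R$-phase, each configuration of the terminals has probability within a factor $1\pm m^{-\vartheta}$ of its probability under the product measure with marginals $q^-$ on the left and $q^+$ on the right. The same holds in the $L$-phase with $q^+$ and $q^-$ exchanged.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{BC19}]\label{thm:BC}
Let $M$ be the sum of $\Delta-1$ independent uniform $s\times s$ permutation matrices, and let $J$ be the all-ones matrix. With probability tending to one as $s\to\infty$, the operator norm of $M-\frac{\Delta-1}{s}J$ is at most $2\sqrt\Delta$.
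\end{theorem}

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

Condition \eqref{eq:hard} forces $\ell\leq\tau_*/80\leq\Lambda/70$. So in this section $\e^\ell\leq\kappa^{1/70}$, and $\Delta=\kappa/\ell$ is large. Define
\[
b:=\Bigl\lfloor\frac{\tau_*-\xi/2}{\ell}\Bigr\rfloor-3,\qquad a:=\Delta-b-1,\qquad D:=\Bigl\lfloor\frac{40\e^{3\ell}}{p}\Bigr\rfloor.
\]
Both $a$ and $b$ are positive. Since $D\leq40\e^{4\ell}/\ell$, we have
\begin{equation}\label{eq:D}
D/\Delta=o(1),\qquad \ell D^2/\Delta=o(1).
\end{equation}

\begin{lemma}\label{lem:q}
We have $\lambda>\lambda_c(\Delta)$ and $q^-\leq1/(100\Delta)$.
\end{lemma}

\begin{proof}
Let $g(z)=\lambda(1+z)^{-(\Delta-1)}$. For $0\leq z\leq1/(100\Delta)$ we have $g(z)\geq0.99\lambda>z$. Using $1+0.99\lambda\geq\e^{0.99\ell}$ and $\lambda\Delta\leq\kappa\e^\ell$, we get
$g(g(z))\leq\lambda\e^{-0.99(\kappa-\ell)}\leq1/(100\Delta)$.
Thus $g\circ g$ has a fixed point $z$ in this interval. The numbers $q^-=z/(1+z)$ and $q^+=g(z)/(1+g(z))$ solve \eqref{eq:tree} and satisfy $q^-<q^+$.
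\end{proof}

\subsection{The amplifier}

For $k\geq0$ and $0\leq d\leq D$, define a rooted bipartite graph $\Gamma_{k,d}$ recursively. Start with a \emph{block}, a complete bipartite graph with $a$ left and $\Delta$ right vertices. Add a left vertex, the \emph{root}, and join it to $\Delta-d$ right vertices of the block. If $k\geq1$, also join each right vertex of the block to the roots of $b$ fresh copies of $\Gamma_{k-1,1}$.

Every left vertex except the root of $\Gamma_{k,d}$ has degree $\Delta$, and every right vertex has degree at most $\Delta$. Give left vertices fugacity $\lambda$, and give a right vertex $v$ fugacity $\lambda(1-q^-)^{\Delta-\deg v}$. Define $\omega_{k,d}$ so that $\lambda\omega_{k,d}$ is the weight of the independent sets containing the root, divided by the weight of those avoiding it.

\begin{lemma}\label{lem:amp}
There is $k$, depending only on $\Delta,\lambda,\xi$, such that
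$0.99\leq\omega_{k,0}\leq\omega_{k,1}\leq\dots\leq\omega_{k,D}\leq1$.
\end{lemma}

\begin{proof}
Sum out the copies of $\Gamma_{k-1,1}$. A neighbor of the root then has fugacity $z_k$, where
\[
z_0=\lambda(1-q^-)^b,\qquad z_k=\lambda(1+\lambda\omega_{k-1,1})^{-b}\quad(k\geq1).
\]
The other $d$ right vertices of the block have fugacity $z_k'=(1-q^-)z_k$. According to whether some left vertex of the block is occupied,
\[
\omega_{k,d}=\frac{\e^{a\ell}-1+(1+z_k')^d}{\e^{a\ell}-1+(1+z_k')^d(1+z_k)^{\Delta-d}}.
\]
The numerator increases with $d$ and the denominator decreases. It remains to show that $\omega_k:=\omega_{k,0}$ reaches $0.99$.

Put $T=b\ell$. Since $1+\lambda\omega\geq\e^{\ell\omega}$ for $\omega\in[0,1]$, we have
\[
1+z_{k+1}\leq1+\lambda\e^{-T\omega_k}=\e^\ell\bigl(1-p(1-\e^{-T\omega_k})\bigr).
\]
It follows that
\begin{equation}\label{eq:rec}
\frac{\omega_{k+1}}{1-\omega_{k+1}}\geq\frac{\e^{a\ell}}{(1+z_{k+1})^\Delta}\geq\exp\bigl(-T-\ell+p\Delta(1-\e^{-T\omega_k})\bigr).
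\end{equation}
The choice of $b$ gives $T\leq\tau_*-\xi/2-3\ell$. As $4(1+\ell)\leq\Lambda$, it also gives $T\geq\Lambda-4\ell\geq\Lambda/(1+\ell)\geq\Lambda\e^{-\ell}$. Hence
\begin{equation}\label{eq:super}
p\Delta T\,\e^{1-T-\ell}\geq\kappa\Lambda\,\e^{1-T-3\ell}\geq\e^{\xi/2}.
\end{equation}

Suppose that $\omega_k\leq\kappa^{-1/2}$, so that $T\omega_k=o(1)$. Apply $\e^y\geq\e y$ to the last term of the exponent in \eqref{eq:rec}, and then use \eqref{eq:super}. This gives
\[
\frac{\omega_{k+1}}{1-\omega_{k+1}}\geq(1-o(1))\e^{\xi/2}\omega_k\geq\e^{\xi/4}\frac{\omega_k}{1-\omega_k}.
\]
Since $\omega_0>0$, some $k$ therefore has $\omega_k>\kappa^{-1/2}$. For this $k$ the exponent in \eqref{eq:rec} is at least $\kappa^{1/2-1/70}-\tau_*$, and so $\omega_{k+1}\geq0.99$.
\end{proof}

\subsection{Correcting the fugacities}

The amplifier restores the fugacity of a left vertex only approximately. We next show that this is enough. Implementing fugacities by a contracting recursion along a path is a known technique; see, for example, \cite{BGGS20}.

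\begin{lemma}\label{lem:tune}
For $s\in\{L,R\}$ and $0\leq d\leq D$, let $\lambda_{s,d}\in[0.99\lambda,\lambda]$ be fixed algebraic numbers that are nondecreasing in $d$. For a bipartite graph $H$ of maximum degree at most $D$, let $\widetilde Z_H$ be the hard-core partition function in which a vertex of degree $d$ on side $s$ has fugacity $\lambda_{s,d}$. Then approximating $\widetilde Z_H$ is $\BIS$-hard.
\end{lemma}

\begin{proof}
By \emph{attaching a star} to a vertex we mean joining it to the center of a new star with $j=\lceil2/\ell\rceil+2$ leaves. The center has degree $j+1\leq6/p\leq D$. If the vertex is on side $s$ and $\bar s$ is the other side, summing out the star divides its fugacity by $1+\rho_s$, where
\[
\rho_s=\lambda_{\bar s,j+1}(1+\lambda_{s,1})^{-j},\qquad
\frac{p\,\e^{-2\ell}}{8}\leq0.99\lambda\e^{-2-3\ell}\leq\rho_s\leq\lambda\e^{-1.98(1+\ell)}\leq\frac p6.
\]

We claim that for each side $s$, each $d\leq13/p$, and each $y\in[p/4,p/2]$, there are an integer $0\leq i\leq D-d$ and a number $y'\in[p/4,p/2]$ with
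\begin{equation}\label{eq:step}
\lambda_{s,d+i}(1+\rho_s)^{-i}=y(1+y').
\end{equation}
To see this, let $f(i)=\log(\lambda_{s,d+i}/y)-i\log(1+\rho_s)$. Then $f(0)\geq\log1.98>\log(1+p/2)$. At $i=\lfloor24\e^{3\ell}/p\rfloor\leq D-d$ we have $f(i)\leq\ell+\log4-\frac{23}{16}\e^\ell<0$. By monotonicity of $\lambda_{s,d}$,
\[
f(i)-f(i+1)\leq p/6\leq\log(1+p/2)-\log(1+p/4).
\]
So the first $i$ with $f(i)\leq\log(1+p/2)$ proves the claim.

Since $\lambda_c(d)\leq4/(d-2)$, we have $p/2>\lambda_c(\lfloor12/p\rfloor)$. By Theorem~\ref{thm:cai}, it suffices to approximate $Z_{H_0}(p/2)$ for a bipartite graph $H_0$ of maximum degree at most $12/p$.

At each vertex $v_0$ of $H_0$, attach a path $v_0v_1\cdots v_h$ and set $y_0=p/2$. For $k=0,\dots,h-1$, apply the claim with the side and current degree of $v_k$ and with $y=y_k$. Attach $i$ stars to $v_k$ and set $y_{k+1}=y'$. Call the resulting graph $H$.

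Let $\tilde y_k$ be the fugacity of $v_k$ after summing out its stars and everything further along the path. By \eqref{eq:step}, $\tilde y_k/y_k=(1+y_{k+1})/(1+\tilde y_{k+1})$ for $k<h$. All $y_k$ and $\tilde y_k$ lie in $(0,\lambda]$, where the derivative of $\log(1+y)$ with respect to $\log y$ is at most $p$. Therefore
\[
|\log(\tilde y_0/y_0)|\leq p^h|\log(\tilde y_h/y_h)|\leq p^h(\ell+\log4).
\]
For a suitable $h=O(\log(2|V(H_0)|/\varepsilon))$, it follows that $\widetilde Z_H$ equals $\e^{\pm\varepsilon}Z_{H_0}(p/2)$ times the partition function of the forest that was summed out. All numbers involved lie in a fixed number field and have polynomial size. So both $H$ and this factor can be computed in polynomial time.
\end{proof}

\subsection{Completion to a regular graph}

Let $F$ be a bipartite graph of maximum degree at most $\Delta$. Let $Z_F^R$ be its partition function with fugacities
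\[
\lambda(1-q^+)^{\Delta-\deg u}\quad\text{at left vertices }u,\qquad \lambda(1-q^-)^{\Delta-\deg v}\quad\text{at right vertices }v.
\]
Define $Z_F^L$ by exchanging $q^+$ and $q^-$.

If the sides of $F$ have equal size, then $\sum_v(\Delta-\deg v)$ takes the same value $t_F$ on both. When $t_F\leq t$, we form a simple $\Delta$-regular bipartite graph $G_F$ from $F$ and $\mathsf S_m$. Join each vertex $v$ of $F$ to $\Delta-\deg v$ terminals on the opposite side, using no terminal twice. Then match the unused left terminals to the unused right terminals.

The ratio $Z_{G_F}(\lambda)/Z_{\mathsf S_m}(\lambda)$ is the expectation of a nonnegative function of the configuration on the terminals. So whenever $\mathsf S_m$ satisfies Theorem~\ref{thm:sly},
\begin{equation}\label{eq:glue}
Z_{G_F}(\lambda)=(1\pm m^{-\vartheta})\,Z_{\mathsf S_m}(\lambda)\,(1-q^+q^-)^{t-t_F}\bigl(\pi_RZ_F^R+\pi_LZ_F^L\bigr).
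\end{equation}
The following small graph lets us select the first term.

\begin{lemma}\label{lem:bias}
Let $K$ consist of a copy of $K_{2,3}$ with two left vertices, together with an isolated left vertex. Then $Z_K^R>Z_K^L$.
\end{lemma}

\begin{proof}
By \eqref{eq:tree}, $Z_K^R=\beta(q^-,q^+)$ and $Z_K^L=\beta(q^+,q^-)$, where
\[
\beta(x,y)=\frac{1-xy}{1-x}\left[\Bigl(1+\frac{x}{(1-x)(1-y)^2}\Bigr)^2+\Bigl(1+\frac{y}{(1-x)(1-y)}\Bigr)^3-1\right].
\]
On expanding, $(1-x)^4(1-y)^4\beta(x,y)/(1-xy)$ equals
\[
1-(x+y)(1+xy)+2xy+5x^2y^2+4x^3y^3-x^2y^2(4x+3y+xy^2).
\]
Only the last term is asymmetric, and we obtain
\[
\beta(x,y)-\beta(y,x)=\frac{x^2y^2(1-xy)^2(y-x)}{(1-x)^4(1-y)^4}.
\]
This is positive for $0<x<y<1$.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $k$ from Lemma~\ref{lem:amp}, and set $\lambda_{L,d}=\lambda\omega_{k,d}$ and $\lambda_{R,d}=\lambda(1-q^-)^{\Delta-d}$. By Lemmas~\ref{lem:q} and~\ref{lem:amp}, these numbers satisfy the hypotheses of Lemma~\ref{lem:tune}. Let $H$ be an instance of that problem and let $\varepsilon$ be the required accuracy.

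\smallskip\noindent\emph{Construction.}
Identify each left vertex of $H$ of degree $d$ with the root of its own copy of $\Gamma_{k,d}$. All left degrees are now $\Delta$, so the left side is no larger than the right. Add isolated left vertices to equalize the sides, and call the result $F_0$. Summing out the amplifiers and the added vertices shows that $Z_{F_0}^R$ is an efficiently computable multiple of $\widetilde Z_H$.

Let $F_1$ consist of $j$ disjoint copies of $K$, where $j$ is least such that
\[
(Z_K^R/Z_K^L)^j\geq m^{1/\vartheta}(1+\lambda)^{|V(F_0)|}/\varepsilon,
\]
and let $F_2=F_0\sqcup F_1$. By Lemma~\ref{lem:bias}, $t_{F_2}=O(|V(H)|+\log(m/\varepsilon))$. We can therefore choose $m$ polynomial in $|V(H)|$ and $1/\varepsilon$ so that $t_{F_2}\leq t$ and $m^{-\vartheta}\leq\varepsilon$, and so that $\mathsf S_m$ satisfies Theorems~\ref{thm:sly} and~\ref{thm:BC} with probability at least $0.9$. Assume that it does, and use it in both $G_{F_1}$ and $G_{F_2}$.

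We have $Z_{F_0}^R\geq1$ and $Z_{F_0}^L\leq(1+\lambda)^{|V(F_0)|}$. So for both graphs the $L$-term of \eqref{eq:glue} is at most $\varepsilon$ times the $R$-term. Hence
\[
\frac{Z_{G_{F_2}}(\lambda)}{Z_{G_{F_1}}(\lambda)}=(1\pm O(\varepsilon))\,(1-q^+q^-)^{-t_{F_0}}Z_{F_0}^R.
\]
Estimates of the two partition functions on the left thus give an estimate of $\widetilde Z_H$.

\smallskip\noindent\emph{The spectral bound.}
It remains to show that each $G\in\{G_{F_1},G_{F_2}\}$ belongs to $\cG$. Write $M_G=M_1+M_2$, where $M_1$ records the edges inside blocks. The blocks are disjoint, so $\|M_1\|^2\leq a\Delta$. Let $J_0$ be the rank-one matrix subtracted in Theorem~\ref{thm:BC}, extended by zeros. We split $M_2-J_0$ into the following parts.
\begin{itemize}
\item The $\Delta-1$ random matchings minus $J_0$ have norm at most $2\sqrt\Delta$.
\item The last matching of $\mathsf S_m$ has norm $1$, the copies of $K$ have norm $\sqrt6$, and $H$ has norm at most $D$.
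\item The remaining edges form five forests of stars, each of norm at most $\sqrt\Delta$. Two of them cover the trees of $\mathsf S_m$. One consists of the edges added at terminals, one joins roots to their own blocks, and one joins roots to their parent blocks.
\end{itemize}
Thus $\|M_2-J_0\|\leq8\sqrt\Delta+D$. The left vertices of a block have no edges outside it, so $M_1$ and $M_2-J_0$ are supported on disjoint sets of rows. Consequently
\[
\sigma_2(M_G)^2\leq\|M_G-J_0\|^2\leq a\Delta+(8\sqrt\Delta+D)^2\leq(a+65)\Delta+65D^2.
\]
With \eqref{eq:D} and the definition of $b$, this gives
\[
2(\Delta-\sigma_2(M_G))\geq\Delta-\frac{\sigma_2(M_G)^2}{\Delta}\geq b-64-\frac{o(1)}{\ell}\geq\frac{\tau_*-\xi}{\ell}-68.
\]
By \eqref{eq:hard}, $\sigma_2(M_G)\leq\sigma$.
\end{proof}

\section{Proof of Theorem \ref{thm:easy}}\label{sec:easy}

In this section $\lambda$ may be arbitrarily large. Increasing $\sigma$ only enlarges $\cG$, so we assume equality in \eqref{eq:easy}. The parameter in Lemma~\ref{lem:tanner} is then
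\[
\tau=(\tau_*+\xi)-\frac{(\tau_*+\xi)^2}{4\kappa}=\tau_*+\xi-o(1).
\]
Fix $G\in\cG$ with $n$ vertices on each side. Put $\delta:=\Lambda^{-2}$, and for $A\subseteq L$ define
\[
w(A):=\lambda^{|A|}\e^{-\ell|N(A)|}.
\]
The independent sets $I$ with $I\cap L=A$ have total weight $\e^{\ell n}w(A)$.

\subsection{The weight of connected defects}

Let $Y\subseteq R$ contain each vertex independently with probability $p$. Call $A\subseteq L$ \emph{$Y$-connected} if $A\cup(Y\cap N(A))$ induces a connected graph. This property is increasing in $Y$.

\begin{lemma}\label{lem:local}
For every $u_0\in L$,
\[
\sum_{\substack{u_0\in A\subseteq L\\ |N(A)|\leq\delta n}}w(A)\,\PP(A\text{ is $Y$-connected})\exp\Bigl(\frac{\xi|N(A)|}{2\Delta}\Bigr)\leq1.
\]
\end{lemma}

\begin{proof}
Set
\[
\theta:=\tau_*-1=\log(\kappa\Lambda),\quad x_0:=\frac{\sqrt\Lambda}{\kappa},\quad \eta:=\kappa\e^{-\theta(1-x_0)},\quad \eta_1:=\eta\e^\eta,\quad \eta_2:=\frac{1+\xi/4}{\Lambda}.
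\]
Both $\eta$ and $\eta_1$ equal $(1+o(1))/\Lambda$.

\smallskip\noindent\emph{The exploration.}
Fix an order on the vertices and start with $W=\varnothing$. To \emph{test} $u\in L$ is to accept it with probability $p\,\e^{-\theta(1-x_u(W))}$. If $u$ is accepted, insert the vertices of $N(u)\setminus W$ into $W$ in order, revealing for each whether it lies in $Y$. First test $u_0$. Then repeatedly test the first untested vertex of $N(Y\cap W)$, until none remains. Output the set of accepted vertices.

Fix $Y$ and a $Y$-connected set $A\ni u_0$. Exactly one run outputs $A$. It ends with $W=N(A)$, having tested the set $S=\{u_0\}\cup N(Y\cap W)$. Write $x_u=x_u(N(A))$ and $y_u=\e^{-\theta(1-x_u)}$.

An accepted vertex contributes one factor $\e^{-\theta/\Delta}$ for each new neighbor. So the acceptance probabilities multiply to $p^{|A|}\e^{-\theta|W|/\Delta}$. Since $W$ only grows, the rejection of $u$ has probability at least $1-py_u\geq\e^{-\ell y_u}$. Finally, $p=\lambda\e^{-\ell}$ and $y_u=1$ on $A$. Therefore
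\begin{equation}\label{eq:run}
\PP(\text{output }A\mid Y)\geq\lambda^{|A|}\exp\Bigl(-\frac{\theta|W|}{\Delta}-\ell\sum_{u\in S}y_u\Bigr).
\end{equation}

\smallskip\noindent\emph{Vertices with few neighbors in $W$.}
In any run, just after $v$ is inserted into $W$, let $f_v$ be the fraction of the neighbors $u$ of $v$ that have $x_u(W)\leq x_0$. This number is known before we reveal whether $v\in Y$, and
$1+p(\e^{\eta f_v}-1)\leq\exp(\ell\eta_1f_v)$. Hence
\[
Q:=\exp\Bigl(\eta\sum_{v\in W\cap Y}f_v-\ell\eta_1\sum_{v\in W}f_v\Bigr)
\]
evolves as a supermartingale, and its final value satisfies $\EE Q\leq1$.

Return to the run that outputs $A$. Counting the edges at each left vertex gives $\sum_{v\in W}f_v\leq\sum_{u\in L}\min\{x_u,x_0\}$. A vertex $u\in S$ with $x_u\leq x_0$ is counted in $f_v$ for some $v\in W\cap Y$, and it has $\ell y_u\leq\eta/\Delta$. So these vertices contribute at most $\eta\sum_{v\in W\cap Y}f_v$ to $\ell\sum_{u\in S}y_u$. It follows that
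\begin{equation}\label{eq:phi}
\ell\sum_{u\in S}y_u\leq\log Q+\ell\sum_{u\in L}\varphi(x_u),\qquad
\varphi(x):=\eta_1\min\{x,x_0\}+\e^{-\theta(1-x)}\one_{\{x>x_0\}}.
\end{equation}

\smallskip\noindent\emph{A quadratic bound.}
We claim that for $0\leq x\leq1$,
\begin{equation}\label{eq:quad}
\varphi(x)\leq x-(1-\eta_2)x(1-x)+\eta_1x_0x.
\end{equation}
The right side is at least $\eta_2x$, which settles the case $x\leq x_0$. For $x>x_0$, divide by $x$. The claim becomes
\[
\frac{\eta_1x_0+\e^{-\theta(1-x)}}{x}\leq\eta_2+(1-\eta_2)x+\eta_1x_0.
\]
The left side is a sum of log-convex functions and the right side is affine, so it suffices to check the endpoints. At $x=1$ there is equality. At $x=x_0$ the left side is $\eta_1+\eta/\sqrt\Lambda\leq\eta_2$. This proves \eqref{eq:quad}.

Now suppose that $|W|\leq\delta n$. Lemma~\ref{lem:tanner} and \eqref{eq:quad} give
\[
\ell\sum_{u\in L}\varphi(x_u)\leq\ell|W|-\bigl((1-\eta_2)(1-\delta)\tau-\eta_1\sqrt\Lambda\bigr)\frac{|W|}{\Delta}.
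\]
We have $\eta_2\tau=1+\xi/4+o(1)$ and $\delta\tau=o(1)$. So the coefficient in parentheses is $\theta+3\xi/4-o(1)\geq\theta+\xi/2$. Combining this with \eqref{eq:run} and \eqref{eq:phi} yields
\[
w(A)\exp\Bigl(\frac{\xi|N(A)|}{2\Delta}\Bigr)\leq Q\cdot\PP(\text{output }A\mid Y).
\]
Sum over the $Y$-connected sets $A\ni u_0$ with $|N(A)|\leq\delta n$, and average over $Y$. The right side becomes at most $\EE Q\leq1$.
\end{proof}

\subsection{Two dominant phases}

Lemma~\ref{lem:tanner} weakens as $|W|/n$ grows. For large sets we compensate by letting the parameter $\theta$ start small and increase with time.

\begin{lemma}\label{lem:global}
The sum of $w(A)$ over all $A\subseteq L$ with $\delta n\leq|N(A)|\leq4n/5$ is at most $\e^{-\delta n/\Delta}$.
\end{lemma}

\begin{proof}
Grow a random set $A_s$ in continuous time $s\in[0,1]$, starting from $A_0=\varnothing$. A vertex $u\notin A_s$ joins at rate $\ell y_u(s)$, where
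\[
y_u(s):=\exp\bigl(-\theta_s(1-x_u(N(A_s)))\bigr),\qquad \theta_s:=4\log\Lambda+\kappa s/2.
\]
Consider the outcome in which $A_1=A$ and each $u\in A$ joins at time $s_u$. For $v\in N(A)$, let $s_v$ be the time at which $v$ enters $N(A_s)$. Since $y_u(s)=1$ once $u$ has joined, this outcome has density
\begin{equation}\label{eq:density}
\e^{-\Phi}\prod_{u\in A}\ell\e^{\ell(1-s_u)},\qquad
\Phi:=\frac1\Delta\sum_{v\in N(A)}\theta_{s_v}+\ell\int_0^1\sum_{u\in L}y_u(s)\,ds.
\end{equation}

Write $\alpha_s=|N(A_s)|/n$, $\alpha=\alpha_1$, and $\rho=\int_0^1(\alpha-\alpha_s)\,ds\geq0$. The first term of $\Phi$ equals $(\theta_0\alpha+\kappa\rho/2)n/\Delta$. For $\theta\geq4$ and $x\in[0,1]$, the cases $x\leq1/2$ and $x\geq1/2$ show that $\e^{-\theta(1-x)}\leq\e^{-\theta/2}+x^2$. So Lemma~\ref{lem:tanner} gives
\[
\ell\sum_{u\in L}y_u(s)\leq\frac n\Delta\bigl(\kappa\e^{-\theta_s/2}+\kappa\alpha_s-\tau\alpha_s(1-\alpha_s)\bigr).
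\]
Also $\int_0^1\kappa\e^{-\theta_s/2}\,ds\leq4\delta$ and $\alpha_s(1-\alpha_s)\geq\alpha(1-\alpha)-(\alpha-\alpha_s)$. For $\delta\leq\alpha\leq4/5$ we conclude that
\begin{align*}
\frac\Delta n\Phi&\leq\kappa\alpha+\theta_0\alpha+4\delta-\tau\alpha(1-\alpha)-(\kappa/2-\tau)\rho\\
&\leq\kappa\alpha+\alpha(4\log\Lambda+4-\tau/5)\leq\kappa\alpha-\delta.
\end{align*}
Now integrate \eqref{eq:density} over the times $s_u$, using $\int_0^1\ell\e^{\ell(1-s)}\,ds=\lambda$. We get $\PP(A_1=A)\geq w(A)\e^{\delta n/\Delta}$, and summing over $A$ proves the lemma.
\end{proof}

Define the phases
\[
\Omega^R:=\{I\in\I(G):|N(I\cap L)|\leq2\delta n\},\qquad \Omega^L:=\{I\in\I(G):|N(I\cap R)|\leq2\delta n\}.
\]

\begin{lemma}\label{lem:phases}
A sample from $\mu_{G,\lambda}$ lies in exactly one phase with probability at least $1-4\e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
Write $A=I\cap L$ and $B=I\cap R$. Since $Z_G(\lambda)\geq\e^{\ell n}$, Lemma~\ref{lem:global} shows that $|N(A)|\in[\delta n,4n/5]$ has probability at most $\e^{-\delta n/\Delta}$. The same holds for $B$.

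Any other $I$ that lies in neither phase has $|N(A)|,|N(B)|>4n/5$. Put $\lambda_1=\e^{\ell/2}-1$ and $\lambda_2=\e^{2\ell}-1$. Then $\lambda_1\lambda_2\geq\lambda^2$, and so
\[
2\lambda^{|I|}\leq\lambda_1^{|A|}\lambda_2^{|B|}+\lambda_2^{|A|}\lambda_1^{|B|}.
\]
Given $A$, fewer than $n/5$ vertices are available for $B$, and conversely. So each term on the right sums over these $I$ to at most $(1+\lambda_1)^n(1+\lambda_2)^{n/5}=\e^{0.9\ell n}$. Their probability is thus at most $\e^{-\ell n/10}$.

To bound the overlap, condition on $A$ with $|N(A)|\leq2\delta n$. Then $B$ contains each vertex of $R\setminus N(A)$ independently with probability $p$. With $x_u=x_u(N(A))$,
\[
\EE|N(B)|=\sum_{u\in L}\bigl(1-\e^{-\kappa(1-x_u)}\bigr)\geq(1-\e^{-\kappa})(1-2\delta)n\geq n/2.
\]
One vertex changes $|N(B)|$ by at most $\Delta$. By the bounded differences inequality, $|N(B)|\leq2\delta n$ has probability at most $\e^{-n/(8\Delta^2)}$.
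\end{proof}

\subsection{Disagreements within a phase}

For $U\subseteq L$, let $\Omega_U=\{I\in\Omega^R:I\cap L\subseteq U\}$, and let $\nu_U$ be $\mu_{G,\lambda}$ conditioned on $\Omega_U$. Given its left part, a sample from $\nu_U$ contains each unblocked right vertex independently with probability $p$. Its right part is therefore stochastically dominated by $Y$.

For $k\geq1$, call a pair $I,J\in\Omega_U$ \emph{$k$-good} if $|N(I\cap L)|$ and $|N(J\cap L)|$ are at most $\delta n$ and every component of $G[I\triangle J]$ has at most $k$ vertices.

\begin{lemma}\label{lem:good}
Two independent samples from $\nu_U$ fail to be $k$-good with probability at most
\[
\zeta_k:=2\e^{-\delta n/\Delta}+2n\e^{-\xi k/(4\Delta)}.
\]
\end{lemma}

\begin{proof}
The total weight of $\Omega_U$ is at least $\e^{\ell n}$. So by Lemma~\ref{lem:global}, the first term bounds the probability that one of the neighborhoods is too large. Suppose that neither is.

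A component of $G[I\triangle J]$ lies in $(I\cap L)\cup(J\cap R)$ or in $(J\cap L)\cup(I\cap R)$. At the cost of a factor $2$, consider the first case. Couple $J$ with $Y$, independently of $I$, so that $J\cap R\subseteq Y$. If the component has more than $k$ vertices, then so does some component $A\cup B$ of $G[(I\cap L)\cup Y]$, where $A\subseteq L$ and $B\subseteq R$. As $|A|,|B|\leq|N(A)|$, we have $k/2<|N(A)|\leq\delta n$.

A fixed connected set $A\cup B$ with at least two vertices is such a component exactly when $Y\cap N(A)=B$ and $I\cap N(B)=A$. The first event has probability $\lambda^{|B|}\e^{-\ell|N(A)|}$. The map $I\mapsto(I\setminus A)\cup B$ sends the second event injectively into $\{I'\in\Omega_U:I'\cap N(A)=B\}$, and it multiplies weights by $\lambda^{|B|-|A|}$. Hence
\[
\PP(A\cup B\text{ is a component})\leq w(A)\,\nu_U\{I':I'\cap N(A)=B\}.
\]
The sum over $B$ is $w(A)$ times the $\nu_U$-probability that $A$ is $(I'\cap R)$-connected. By domination, this is at most $w(A)\PP(A\text{ is $Y$-connected})$. Lemma~\ref{lem:local}, summed over $u_0$, bounds the sum over $A$ by $n\e^{-\xi k/(4\Delta)}$.
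\end{proof}

\subsection{The algorithms}

Let $P$ be the Glauber dynamics for $\nu_U$, which resamples a uniformly chosen vertex from its conditional law. The next lemma is a simple form of the argument of \cite{GS26}.

\begin{lemma}\label{lem:warm}
Start $P$ from a law whose density with respect to $\nu_U$ is at most $1+\lambda$. For all $k,s\geq1$, its total variation distance from $\nu_U$ after $s$ steps is at most
$(1+\lambda)\bigl(n^2\e^{O(k)}/s+\zeta_k\bigr)^{1/2}$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_U$. Join a $k$-good pair $I,J$ by a path that treats the components of $G[I\triangle J]$ in order of their first vertices. In each component, delete the vertices of $I$ and then insert those of $J$. The path has at most $2n$ steps. It stays in $\Omega_U$, because $|N((I\cup J)\cap L)|\leq2\delta n$.

Fix a transition out of a state $X$, and suppose that the path uses it while treating the component $K$. Put
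\[
X_0=(X\setminus K)\cup(I\cap K),\qquad X_1=I\triangle J\triangle X_0.
\]
Both sets lie in $\Omega_U$, and $\nu(I)\nu(J)=\nu(X_0)\nu(X_1)\leq\e^{O(k)}\nu(X)\nu(X_1)$. The triple $(K,I\cap K,X_1)$ determines the pair: we have $I\triangle J=X_0\triangle X_1$, and $X_0$ agrees with $J$ on the components before $K$ and with $I$ elsewhere. Since $K$ is connected and contains the updated vertex, there are $\e^{O(k)}$ choices of $(K,I\cap K)$.

The pairs using this transition thus have total probability at most $\e^{O(k)}\nu(X)$, while the transition has probability $\Omega(1/n)$. Let $\mathcal E(f)=\langle f,f-Pf\rangle_\nu$. Cauchy--Schwarz along the paths, with Lemma~\ref{lem:good} for the other pairs, gives
\begin{equation}\label{eq:WPI}
\Var_\nu f\leq n^2\e^{O(k)}\mathcal E(f)+\zeta_k(\max f-\min f)^2.
\end{equation}

Let $f_i$ be the density after $i$ steps, so that $0\leq f_i\leq1+\lambda$. As $P$ is an average of orthogonal projections, $\Var_\nu f_i-\Var_\nu f_{i+1}\geq\mathcal E(f_i)$. Hence some $i<s$ has $\mathcal E(f_i)\leq(1+\lambda)^2/s$. Apply \eqref{eq:WPI} to this $f_i$. The lemma follows, since the distance after $s$ steps is at most $(\Var_\nu f_s)^{1/2}\leq(\Var_\nu f_i)^{1/2}$.
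\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
If $n$ is bounded, or if $\varepsilon\leq\e^{-cn}$ for a small constant $c=c(\Delta,\lambda,\xi)>0$, we enumerate $\I(G)$. Otherwise the exponentially small terms in Lemmas~\ref{lem:phases} and~\ref{lem:good} are below any fixed power of $\varepsilon/n$ that we need.

Write $L=\{u_1,\dots,u_n\}$ and $U_i=\{u_1,\dots,u_i\}$. The measure $\nu_{U_0}$ is a product measure on $R$. Since $\Omega_{U_i}$ is closed under deleting vertices,
\[
r_i:=\nu_{U_i}\{I:u_i\notin I\}\geq\frac1{1+\lambda}.
\]
So $\nu_{U_{i-1}}$ has density at most $1+\lambda$ with respect to $\nu_{U_i}$. Sample $\nu_{U_0}$, and then run the Glauber dynamics for $\nu_{U_1},\nu_{U_2},\dots$ in succession. Apply Lemma~\ref{lem:warm} with $k=O(\log(n/\varepsilon))$ and with $s$ polynomial in $n/\varepsilon$. The errors of the stages add. Thus each $\nu_{U_i}$ can be sampled in polynomial time with error at most $(\varepsilon/n)^{10}$.

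The total weight of $\Omega^R$ is $\e^{\ell n}\prod_ir_i^{-1}$. Sample means estimate every $r_i$ to relative error $\varepsilon/n$, with total failure probability at most $\varepsilon$. We can therefore estimate the weight of $\Omega^R$ and sample from it, and by symmetry we can do the same for $\Omega^L$.

For counting, return the sum of the two estimates. For sampling, choose a phase with probability proportional to its estimate and sample from that phase. By Lemma~\ref{lem:phases}, both procedures have error $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:final}

\begin{proof}
Apply Theorems~\ref{thm:hard} and~\ref{thm:easy} with $\xi/2$ in place of $\xi$, and take $C_0$ larger than both values of $\kappa_0$. For $\lambda=C/\Delta$ we have $\kappa\to C$ as $\Delta\to\infty$. After division by $\Delta$, the two hypotheses read
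\[
0<\gamma\leq\frac{\tau_*-\xi/2}{2\kappa}-\frac{40}{\Delta}
\qquad\text{and}\qquad
\gamma\geq\frac{\tau_*+\xi/2}{2\kappa}.
\]
The right sides converge to $(\log(\e C\log C)\mp\xi/2)/(2C)$. So for large $\Delta$ these hypotheses follow from those of (a) and (b), respectively.
\end{proof}

\end{document}
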